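# A Short Analysis of Scalable Simple Random Sampling and Stratified Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng's ScaSRS algorithm samples $k$ of $n$ items by comparing random keys with two thresholds. Its main guarantee is that it fails with probability at most $2\delta$ and, for fixed $\delta$ and with high probability, uses $\mathcal{O}(\sqrt{k})$ storage and $\mathcal{O}(n)$ time. The original proof relies on four applications of two concentration inequalities and on linear-time selection. We give a self-contained proof for the same algorithm and the same thresholds. One integral estimate handles both thresholds, and one expectation handles storage and time. The proof also lowers the failure bound to $\delta$ and sharpens the storage bounds for streams with a given sampling probability.

## 1 Introduction

A data set that is too large to analyze directly is often replaced by a random part of it. The basic design for choosing that part is *simple random sampling (SRS)*.

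**Definition 1.** *(See Thompson, 2012.) A simple random sample of size $k$ from a set $S$ is a uniformly distributed $k$-element subset of $S$.*

Meng (2013) introduced ScaSRS to draw such samples in parallel. It accepts or rejects most items on sight and puts the others on a waiting list. His main result, Theorem 3 of that paper, makes three claims about the algorithm with parameter $\delta$:

- It succeeds with probability at least $1-2\delta$.
- For fixed $\delta$, its storage apart from the output is $\mathcal{O}(\sqrt{k})$ with high probability.
- For fixed $\delta$, its running time is $\mathcal{O}(n)$ with high probability.

In this work we prove all three from first principles. The algorithm can fail by leaving only $i<k$ items unrejected, or by accepting $i>k$ items. We show that the failure indexed by $i$ has probability at most $\delta$ times the $i$th term of one fixed binomial distribution. Summing over $i$ gives at most $\delta$. We then count the waiting list directly, and find it so short that even a quadratic sort takes $\mathcal{O}(n)$ time.

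Section 2 reviews earlier algorithms and analyses. Sections 3.1 and 3.2 contain the whole proof of the main theorem. Sections 3.3 and 4 extend it to streams and strata, and Section 5 compares it with the other available arguments.

## 2 SRS Algorithms and Their Analysis

Let $S=\{s_1,\ldots,s_n\}$, let $1\le k\le n$, and put $p=k/n$. Arithmetic operations and the drawing and comparison of keys take unit time. An item and its key take unit storage. Logarithms are natural.

Selection-rejection (Fan et al., 1962) and reservoir sampling (Vitter, 1985) each need one pass, but both are sequential. For later parallel methods, see (Sanders et al., 2018) and (Ting, 2021). ScaSRS builds on the random sort of Sunter (1977).

**Algorithm 1** Random Sort (Sunter, 1977)

```
Give each item s_j an independent key X_j, uniform on (0,1).
Output the set K of the k items with the smallest keys.
```

The keys are almost surely distinct, and by symmetry $K$ is a simple random sample. As in (Meng, 2013), ScaSRS *succeeds* if it outputs this same set $K$.

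Meng justifies the rejection threshold with an inequality of Maurer (2003) and the acceptance threshold with that of Bernstein (1927). He applies each a second time to bound the storage, and uses the selection algorithm of Blum et al. (1973) to bound the time. We know of no later proof of his theorem.

Our techniques have precedents. Comparing two binomial laws term by term is the likelihood-ratio proof of Chernoff's bound; see (Chen, 2013) and (Mulzer, 2018, Section 3.4), where it is traced to discussions with Devroye, Lugosi and Morin. Obtaining Bernstein's constant $1/3$ from convexity and a triangular weight is a device we recall from D. Pollard's lecture notes on Bennett's inequality. A sharper form of the resulting estimate appears in (Henzi & Dümbgen, 2023, inequality (5)). We claim no new tail inequality. Our contribution is a shorter route to Meng's theorem.

## 3 ScaSRS: A Short Analysis

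Fix $0<\delta<1$ and put $L=\log(1/\delta)$, $\gamma_1=L/n$ and $\gamma_2=2L/(3n)$. Meng's thresholds are

$$q_1=\min\Big(1,\;p+\gamma_1+\sqrt{\gamma_1^2+2\gamma_1p}\Big),\qquad q_2=\max\Big(0,\;p+\gamma_2-\sqrt{\gamma_2^2+3\gamma_2p}\Big).$$

An item is rejected if its key is at least $q_1$, and accepted if its key is below $q_2$.

### 3.1 Rejecting and Accepting Items on the Fly

The probability that exactly $i$ keys fall below $t$ is

$$b_i(t)=\binom{n}{i}t^i(1-t)^{n-i}.$$

Moving $t$ from $p$ to a threshold shrinks the probability of each harmful count by a factor of at least $1/\delta$.

**Lemma 1.** *We have $b_i(q_1)\le\delta\, b_i(p)$ for $0\le i<k$, and $b_i(q_2)\le\delta\, b_i(p)$ for $k<i\le n$.*

*Proof.* If $q_1=1$ or $q_2=0$, the corresponding left side is zero. Otherwise let $q$ be the threshold in question. Then $p,q\in(0,1)$, and $p$ lies strictly between $i/n$ and $q$. Squaring out the root gives, respectively,

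$$n(q_1-p)^2=2Lq_1\qquad\text{or}\qquad n(q_2-p)^2=2L\,\frac{p+2q_2}{3}.$$

So in both cases $n(q-p)^2\ge 2Lc$, where $c=(p+2q)/3$.

Let $I$ be the interval between $p$ and $q$. Since $\frac{d}{dt}\log b_i(t)=\frac{i-nt}{t(1-t)}$,

$$\log\frac{b_i(p)}{b_i(q)}=\int_I\frac{|nt-i|}{t(1-t)}\,dt\;\ge\; n\int_I\frac{|t-p|}{t}\,dt\;\ge\;\frac{n(q-p)^2}{2c}\;\ge\;L. \tag{1}$$

The first inequality holds because every $t\in I$ is farther from $i/n$ than from $p$, and $1-t\le1$. The second is Jensen's inequality for the convex function $1/t$: the triangular weight $|t-p|$ on $I$ has total mass $(q-p)^2/2$ and center of mass $c$. □

### 3.2 The Algorithm

**Algorithm 2** ScaSRS (Meng, 2013)

```
Start with an empty waiting list W.
for j = 1 to n do
    Draw an independent key X_j, uniform on (0,1).
    If X_j < q_2, output s_j.
    If q_2 <= X_j < q_1, put s_j and its key in W.
end for
Sort W by key.
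Output its first k - l items, where l items have been output so far.
```

The following is Meng's main theorem, with $\delta$ in place of $2\delta$ and with "high probability" made explicit.

**Theorem 1.** *ScaSRS succeeds with probability at least $1-\delta$. With $M=L+\sqrt{2Lk}$, the final size $w$ of the waiting list satisfies*

$$\mathbf{Pr}\{w\ge 3M+u\}\le 2^{-u}\qquad\text{for every }u\ge0.$$

*In particular, for fixed $\delta$ and with probability at least $1-2^{-\sqrt{k}}$, ScaSRS uses $\mathcal{O}(\sqrt{k})$ storage apart from the output, and $\mathcal{O}(n)$ time.*

*Proof.* Let $Y$ and $Z$ count the keys below $q_1$ and $q_2$, respectively. In key order, items $1,\ldots,Z$ are accepted and items $Z+1,\ldots,Y$ wait. The output is therefore $K$ whenever $Z\le k\le Y$. By Lemma 1, the failure probability is at most

$$\sum_{i<k}b_i(q_1)+\sum_{i>k}b_i(q_2)\;\le\;\delta\sum_{i\ne k}b_i(p)\;\le\;\delta. \tag{2}$$

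Each item waits independently with probability $r=q_1-q_2$. Applying $\sqrt{a^2+b}\le a+\sqrt{b}$ to both thresholds gives

$$r\le \frac{2L}{n}+2\sqrt{\frac{2Lp}{n}}=\frac{2M}{n}. \tag{3}$$

Hence

$$\mathbf{E}[2^w]=(1+r)^n\le e^{2M}\le 2^{3M}, \tag{4}$$

and Markov's inequality gives the stated bound on $w$.

With insertion sort, or any in-place sort at least as fast, the algorithm uses $\mathcal{O}(1+w)$ storage and $\mathcal{O}(n+w^2)$ time. Take $u=\sqrt{k}$. Outside an event of probability at most $2^{-\sqrt{k}}$, we have $w=\mathcal{O}(\sqrt{k})$, and so $n+w^2=\mathcal{O}(n+k)=\mathcal{O}(n)$. □

For a prescribed exceptional probability $\theta$, as in Meng's proof, take $u=\log_2(1/\theta)$. This gives $w=\mathcal{O}(\sqrt{k}+\log(1/\theta))$ with probability at least $1-\theta$.

### 3.3 ScaSRS in Streaming Environments

Suppose that $p$ is given but $n$ is known only when the stream ends, with $k=pn$ a positive integer. Meng's streaming variant tests $s_j$ against thresholds $q_{1,j}$ and $q_{2,j}$, obtained by writing $j$ for $n$ in $\gamma_1$ and $\gamma_2$. His Theorem 4 gives failure probability at most $2\delta$ and storage $\mathcal{O}(\log n+\sqrt{k\log n})$. The argument above improves both bounds.

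**Theorem 2.** *The streaming variant succeeds with probability at least $1-\delta$. For fixed $\delta$ and with probability at least $1-2^{-\sqrt{k}}$, it uses $\mathcal{O}(\log n+\sqrt{k})$ storage.*

*Proof.* Both $\gamma+\sqrt{\gamma^2+2\gamma p}$ and

$$\sqrt{\gamma^2+3\gamma p}-\gamma=\frac{3p}{1+\sqrt{1+3p/\gamma}}$$

increase with $\gamma$. Thus $q_{1,j}\ge q_1$ and $q_{2,j}\le q_2$. If $Z\le k\le Y$, then every accepted item is in $K$ and no rejected item is, so the output is $K$. By (2), this event has probability at least $1-\delta$.

Item $s_j$ waits with probability $r_j\le 2L/j+2\sqrt{2Lp/j}$, as in (3). Since $\sum_{j\le n}1/j\le1+\log n$ and $\sum_{j\le n}j^{-1/2}\le2\sqrt{n}$,

$$\sum_j r_j\le 2M',\qquad\text{where } M'=L(1+\log n)+2\sqrt{2Lk}.$$

Therefore $\mathbf{E}[2^w]=\prod_j(1+r_j)\le2^{3M'}$, and Markov's inequality applies as before. □

## 4 Stratified Sampling

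Let $S$ be divided into $m$ strata of sizes $n_1,\ldots,n_m$. We want a simple random sample of size $k_h=pn_h$ from stratum $h$. Assume that each $k_h$ is a positive integer, so that $m\le k=pn$.

**Theorem 3.** *Running ScaSRS independently on the strata succeeds with probability at least $1-m\delta$. For fixed $\delta$ and with probability at least $1-2^{-\sqrt{k}}$, it uses $\mathcal{O}(\sqrt{mk})$ storage. The same holds for the streaming variant, with storage $\mathcal{O}(m\log n+\sqrt{mk})$.*

*Proof.* A union bound gives the success probability. Let $w$ be the total size of the waiting lists. Multiplying (4) over the strata and using $\sum_h\sqrt{k_h}\le\sqrt{mk}$, we get

$$\log_2\mathbf{E}[2^w]\le3mL+3\sqrt{2Lmk}.$$

For the streaming variant, the right side becomes $3mL(1+\log n)+6\sqrt{2Lmk}$. Markov's inequality and $m\le\sqrt{mk}$ finish the proof. □

## 5 Comparison and Evaluation

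Table 1 shows what each proof of the main theorem depends on.

| Claim | (Meng, 2013) | This work |
|---|---|---|
| Not too many rejections | Maurer's inequality | Estimate (1) |
| Not too many acceptances | Bernstein's inequality | The same estimate |
| $\mathcal{O}(\sqrt{k})$ storage | Both inequalities again, on the opposite tails | The expectation (4) |
| $\mathcal{O}(n)$ time | Linear-time selection | The storage bound |
| Resulting failure bound | $2\delta$ | $\delta$ |

*Table 1.* The original proof quotes three results without proof. Ours uses only elementary calculus and the inequalities of Jensen and Markov.

One could instead replace Meng's two inequalities by textbook Chernoff bounds (Janson et al., 2000, Theorem 2.1). Written out, that route bounds a moment generating function, optimizes a parameter, and proves a separate estimate of the resulting logarithmic exponent for each tail. The likelihood-ratio proofs of Section 2 are the closest to ours. They avoid the optimization, but they end at a relative entropy, which must still be estimated at the two thresholds.

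In (1) there is no parameter to choose and the relative entropy is never evaluated. We bound the integrand instead, which treats every harmful count and both thresholds at once. This also explains the form of $q_2$: the quantity $(p+2q_2)/3$ in its defining equation is the center of mass of a triangle.

The saving of a factor two takes no extra step, because the two sums in (2) use disjoint parts of one distribution. It could also be obtained from the much finer binomial bounds of Alfers & Dinges (1984) and Serov & Zubkov (2012), whose proofs are considerably longer.

## 6 Conclusion

We proved the main theorem on ScaSRS, with its original thresholds, from one comparison of binomial probabilities and one expectation. The proof needs neither Maurer's nor Bernstein's inequality, and no selection algorithm. It halves the failure bound and carries over to stratified sampling and to streams with a given sampling probability.
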